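# A classification of the dependent Dirichlet processes that predict by mixtures of Pólya urns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive distributions of Fleming–Viot-driven dependent Dirichlet processes are finite mixtures of Pólya urns, each initialised with a subset of the data. We determine all families of random probability measures with this property, for an arbitrary covariate set and a common nonatomic Dirichlet parameter. The property is equivalent to a sufficientness postulate about two draws that avoid the values already seen. It holds if and only if every finite-dimensional law is a mixture, necessarily unique, of an explicit countable family of laws. Apart from ties among the random measures, these laws are indexed by hypergraphs. They are built from an extension of the Ewens formula whose normalising constant is a chromatic polynomial at a negative argument. We obtain the predictive weights and the partition structure for the whole class. We also show that two different measures in such a family share only finitely many atoms, and that one minus the correlation satisfies the triangle inequality. As an application, we extend the Fleming–Viot model from the time axis to every finite metric graph, cycles included, keeping exact Dirichlet marginals and prediction by finite mixtures of urns.

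## 1 Introduction and summary of results

Much of the usefulness of the Dirichlet process (Ferguson, 1973) comes from its prediction rule. Let $\Pi_\alpha$ be its law on a Polish space $\mathcal Y$, where $\alpha=\theta P_0$, $\theta>0$, and $P_0$ is a nonatomic probability measure. If $X\sim\Pi_\alpha$ and $Y_1,\dots,Y_n$ are iid from $X$, the posterior is $\Pi_{\alpha+\sum_i\delta_{Y_i}}$. Further observations therefore follow a Pólya urn (Blackwell and MacQueen, 1973).

When the data come with a covariate $z\in\mathcal Z$, the single measure is replaced by a family $\{X_z,z\in\mathcal Z\}$ with Dirichlet marginals, called a dependent Dirichlet process (DDP; MacEachern, 1999). Many constructions are reviewed in Quintana et al. (2022). Most of them lose the simple prediction rule. Where predictive formulae for dependent priors are available, they usually involve further latent variables; see for example Lijoi, Nipoti and Prünster (2014) and Camerlenghi et al. (2019).

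The DDP driven by a Fleming–Viot diffusion (FV-DDP) is an exception. Building on Papaspiliopoulos, Ruggiero and Spanò (2016), Ascolani, Lijoi and Ruggiero (2021) proved that its future observations follow a finite mixture of ordinary Pólya urns, each conditioned on a subset of the past data. The same holds at intermediate times (Ascolani, Lijoi and Ruggiero, 2023). These results use the order of the time axis, the Markov property and duality. They leave open which other DDPs predict in this way.

We answer this question for an arbitrary set $\mathcal Z$, without any Markov or stationarity assumption beyond the common parameter $\alpha$. Call a family *conjugate* if all its predictive laws are such mixtures of urns. Section 2 constructs a conjugate family from every finite hypergraph. Section 3 contains the main result, Theorem 1: every finite-dimensional law of a conjugate family is a unique mixture of these models, if some of the measures are allowed to coincide. Conjugacy is also equivalent to an apparently much weaker requirement on the prediction of new values. We then derive the predictive weights, the partition structure, and restrictions that exclude several popular DDPs. Section 4 uses the representation to construct FV-DDPs on networks. The proofs of the theorems and propositions are collected in the Appendix.

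Several earlier results are related. For two covariate values, the models of Section 2 are the bivariate Dirichlet processes of Walker and Muliere (2003). Mixtures of these appear in the study of canonical correlations by Griffiths and Spanò (2013). The model of Nieto-Barajas (2021), in which the measures share draws from one latent Dirichlet process, is another special case. Sufficientness postulates are classical for exchangeable data (Zabell, 1982), and Bacallado et al. (2017) discuss hierarchical versions. Finally, Bernardoff (2006) characterised the infinitely divisible multivariate gamma laws associated with multiaffine polynomials, through sign conditions indexed by subsets of the coordinates. That result suggested the parametrisation by subsets used here, although our proofs do not rely on it.

## 2 Chromatic dependent Dirichlet processes

We call the elements of $\mathcal Z$ *sites*, and write $\theta_{(k)}=\theta(\theta+1)\cdots(\theta+k-1)$. Let $\{X_z,z\in\mathcal Z\}$ be any family of random probability measures on $\mathcal Y$. A *sample* $\mathbf Y=(Y_i)_{i\in I}$ has a finite, possibly empty, index set $I$ and fixed sites $z_i$, with

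$$
Y_i\mid X\overset{\text{ind}}{\sim}X_{z_i},\qquad i\in I .
$$

Its distinct values are $y_1^*,\dots,y_K^*$, with multiplicities $\mathbf n=(n_1,\dots,n_K)$. Its ties define a random partition of $I$, whose law is denoted by $p$.

**Definition 1.** The family is *conjugate*, with parameter $\alpha$, if for every sample and every site $z$,

$$
\mathcal L(X_z\mid \mathbf Y)=\sum_{\mathbf 0\le\mathbf m\le \mathbf n}w_{\mathbf m}\,\Pi_{\alpha+\sum_{j}m_j\delta_{y_j^*}}\qquad\text{a.s.}\tag{2.1}
$$

Here $\mathbf m\in\mathbb Z_+^K$, and the weights $w_{\mathbf m}\ge0$ may depend on the sites and, measurably, on the data.

Equivalently, further observations at $z$ follow the corresponding mixture of Pólya urns. The empty sample gives $X_z\sim\Pi_\alpha$, so a conjugate family is a DDP.

Our examples start from a version of the Ewens distribution on a finite simple graph $G$. If $G$ has vertex set $J$, put

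$$
a(G)=\sum_{F}(-1)^{|F|-|J|+1},
$$

where $F$ ranges over the sets of edges for which $(J,F)$ is connected. This is a nonnegative integer, and it vanishes when $G$ is disconnected. Write $G[B]$ for the subgraph induced on $B$. For a partition $\pi$ of $J$ with $|\pi|$ blocks, define

$$
W_G(\pi)=\theta^{|\pi|}\prod_{B\in\pi}a(G[B]),\qquad Z_G=\sum_\pi W_G(\pi),\qquad \mathrm{Ew}_G=\frac{W_G}{Z_G}.\tag{2.2}
$$

Let $\chi_G$ be the chromatic polynomial. The subgraph expansion of Whitney (1932) gives

$$
a(G)=(-1)^{|J|-1}\chi_G'(0),\qquad Z_G=(-1)^{|J|}\chi_G(-\theta).\tag{2.3}
$$

These quantities are classical in combinatorics; see Rota (1964) and Stanley (1973). For a complete graph, $a(G)=(|J|-1)!$ and $Z_G=\theta_{(|J|)}$, so $\mathrm{Ew}_G$ is the usual Ewens distribution.

Let $V$ be a finite set of sites. A *hypergraph* on $V$ is a finite list $H=(T_i)_{i\in J}$ of nonempty subsets of $V$, with repetitions allowed and order ignored. Adapting the metaphor of Ascolani, Lijoi and Ruggiero (2021), think of each site as a restaurant. The set $T_i$ is then a *belt*, which carries a single dish through the restaurants it contains. Let $G(H)$ be the graph on $J$ in which two belts are adjacent when they intersect. Write $Z_H=Z_{G(H)}$, and let $b_z$ be the number of belts through $z$.

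**Definition 2.** The *chromatic law* $Q_H$ is the law of $(X_z)_{z\in V}$ generated as follows.

- Draw a partition of the belts from $\mathrm{Ew}_{G(H)}$.
- Give its blocks iid values from $P_0$. The *dish* $\xi_i$ is the value of the block containing $i$.
- Given the dishes, draw $X_z\sim\Pi_{\alpha+\sum_{i:\,z\in T_i}\delta_{\xi_i}}$, independently for $z\in V$.

If $\kappa$ is a partition of $V$ and $H$ is a hypergraph on the classes of $\kappa$, we write $Q_{\kappa,H}$ for the law obtained by generating one measure per class from $Q_H$ and assigning it to all sites in that class.

Belts with one site can be deleted without changing $Q_H$ (Lemma 2). We call $H$ *reduced* if it has none.

With no belts, the measures are independent. With two sites and $r$ belts joining them, we obtain the Walker–Muliere law, denoted $Q_r$. If all belts pass through one auxiliary site, we obtain the construction of Nieto-Barajas (2021).

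In these examples the dishes form a single Pólya sequence, but in general they do not. For the belts $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$, the graph $G(H)$ is a four-cycle. Its proper arcs have $a=1$ and the whole cycle has $a=3$, so

$$
Z_H=\theta^4+4\theta^3+6\theta^2+3\theta .
$$

Two adjacent belts carry the same dish with probability $(\theta^3+3\theta^2+3\theta)/Z_H=1/(1+\theta)$. This is exactly what a Dirichlet marginal at their common site requires.

## 3 Predictive inference with conjugate DDPs

### 3.1 Characterisation

Suppose that $i\neq j$ lie in the same block $B$ of a partition $\pi$. Let $\mathrm{Split}_{ij}(\pi)$ be the set of partitions obtained by dividing $B$ into two blocks, one containing $i$ and the other containing $j$.

**Theorem 1.** *Let $\mathcal Z$ be any set and let $\alpha=\theta P_0$, with $P_0$ nonatomic. For a family $\{X_z,z\in\mathcal Z\}$ of random probability measures, the following are equivalent.*

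*(i) The family is conjugate with parameter $\alpha$.*

*(ii) For every sample $\mathbf Y$, with set of values $S$, any two further observations $Y',Y''$ at a common site satisfy, almost surely and for each Borel set $A$,*

$$
\mathbb P(Y'\in A\setminus S\mid\mathbf Y)=P_0(A)\,\mathbb P(Y'\notin S\mid \mathbf Y),\tag{3.1}
$$

$$
\mathbb P(Y'=Y''\notin S\mid\mathbf Y)=\frac1{1+\theta}\,\mathbb P(Y'\notin S,\ Y''\notin S\mid\mathbf Y).\tag{3.2}
$$

*(iii) For every sample, the distinct values are iid from $P_0$ given the partition. Moreover, whenever two observations $i,j$ at the same site lie in the same block of $\pi$,*

$$
\theta\,p(\pi)=\sum_{\pi'\in\mathrm{Split}_{ij}(\pi)}p(\pi').\tag{3.3}
$$

*(iv) For every finite $V\subset\mathcal Z$, there is a probability distribution $\nu_V$ on the pairs $(\kappa,H)$, with $H$ reduced, such that*

$$
\mathcal L\big((X_z)_{z\in V}\big)=\sum_{\kappa,H}\nu_V(\kappa,H)\,Q_{\kappa,H}.\tag{3.4}
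$$

*The distribution $\nu_V$ is unique. When $\mathcal Z=V$ is finite, every choice of $\nu_V$ gives a conjugate family.*

Condition (ii) says that, whatever has been observed, a new value comes from $P_0$, and two new values at one site coincide with a fixed probability. It says nothing about how old values are predicted, or about the chance of seeing a new one. It does not assume that the marginals are Dirichlet. Nevertheless it forces the whole form (2.1) of the posterior.

Condition (ii) also holds whenever the posteriors are arbitrary mixtures of laws $\Pi_{\alpha+\mu}$, with $\mu$ a finite measure on the observed values. Allowing infinite mixtures or non-integer multiplicities in Definition 1 therefore gives no new models.

By uniqueness, the conjugate laws on $V$ form a simplex whose extreme points are exactly the $Q_{\kappa,H}$. In particular, the four-cycle example cannot be obtained by mixing other conjugate laws. Choosing a conjugate prior on $V$ amounts to choosing a distribution for $\kappa$ and for the number of belts on each subset of its classes.

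### 3.2 Predictive distribution

Assume (3.4), and take a sample and a target site $z$, with all sites in $V$. Generate a partition $g$ of $I$, with some blocks *marked*, as follows.

- Draw $(\kappa,H)$ from $\nu_V$, and identify the sites within each class of $\kappa$.
- Form $H^+$ by adding to $H$ one belt $\{z_i\}$ for each $i\in I$.
- Keeping $H^+$ fixed, draw from $\mathrm{Ew}_{G(H^+)}$ conditioned on the belts through $z$ lying in different blocks.
- Mark the blocks that contain a belt through $z$, and restrict the partition to $I$.

**Proposition 1.** *Under (3.4), the pair $(X_z,\mathbf Y)$ can be generated by drawing $X_z\sim\Pi_\alpha$ independently of $g$, and then giving the blocks of $g$ independent values: from $X_z$ if the block is marked, and from $P_0$ otherwise.*

*Let the observed partition $\pi$ have blocks $B_1,\dots,B_K$. Let $q(\pi,\mathbf m)$ be the probability that each $B_j$ with $m_j=0$ is an unmarked block of $g$, and each other $B_j$ is a union of $m_j$ marked blocks. Then (2.1) holds with*

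$$
w_{\mathbf m}=\frac{q(\pi,\mathbf m)}{p(\pi)\,\theta_{(|\mathbf m|)}}\prod_{j:\,m_j>0}\theta\,(m_j-1)!,\qquad |\mathbf m|=\sum_j m_j .\tag{3.5}
$$

In particular, a new observation at $z$ has distribution

$$
\mathbb P(Y_z\in A\mid\mathbf Y)=\sum_{\mathbf m\le\mathbf n}w_{\mathbf m}\,\frac{\theta P_0(A)+\sum_jm_j\delta_{y_j^*}(A)}{\theta+|\mathbf m|}.
$$

The marked partition plays the role that the coalescent plays for the FV-DDP. It records which observations have a common ancestor, and which ancestors come from the target site. Every conjugate DDP thus has such a genealogy at every site, even when $\mathcal Z$ has no order.

### 3.3 Partition structure

By Theorem 1(iii), conjugate families belong to the multivariate species sampling framework of Franzolini et al. (2025). Their partition probabilities follow from (3.5), since the weights sum to one. There is also a formula that does not involve $\nu_V$.

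Let $G_I$ be the graph that joins observations at the same site. Call a partition $\gamma$ of the vertices of a graph $G$ *stable* if no block contains an edge. Let $G/\gamma$ be the simple graph obtained by contracting each block to a vertex. Thus $\gamma$ is stable for $G_I$ when there are no ties within a site.

**Proposition 2.** *For every sample from a conjugate family,*

$$
p(\pi)=\sum_{\gamma}p(\gamma)\,\theta^{|\pi|-|\gamma|}\prod_{B\in\pi}a\big((G_I/\gamma)[B]\big).\tag{3.6}
$$

*The sum is over the stable partitions of $G_I$ that refine $\pi$, and each $B$ is read as a set of blocks of $\gamma$.*

The model is therefore determined by the probabilities of the configurations with no within-site ties. With a single site, only the partition into singletons is stable, and (3.6) is the Ewens formula.

### 3.4 Restrictions on the dependence

**Proposition 3.** *Let the family be conjugate, and let $u,v,w$ be sites.*

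*(a) Almost surely, either $X_u=X_v$, or $X_u$ and $X_v$ have finitely many atoms in common.*

*(b) The correlation $\rho(u,v)=\mathrm{Corr}(X_u(A),X_v(A))$ is the same for all $A$ with $0<P_0(A)<1$, and*

$$
1-\rho(u,w)\le\big(1-\rho(u,v)\big)+\big(1-\rho(v,w)\big).
$$

*(c) If $\mathcal Z=\mathbb R^d$ and $\rho(u,v)=r(u-v)$, with $1-r(h)=o(|h|)$ as $h\to0$, then $X_u=X_v$ almost surely for all $u,v$.*

Part (a) excludes every stick-breaking DDP with common atoms, unless its measures coincide. It also excludes the models of Lijoi, Nipoti and Prünster (2014) that have both common and idiosyncratic components. For these priors, a formula such as (2.1) cannot hold.

Part (c) excludes the squared exponential correlation, and the Matérn correlations with smoothness greater than $1/2$. The FV-DDP has $r(h)=e^{-\theta|h|/2}$, so it attains the greatest order of smoothness possible for a nonconstant stationary conjugate model.

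**Remark.** A common parameter is needed for any substantial sharing of atoms. Suppose Definition 1 is relaxed to allow a nonatomic parameter $\theta_zP_z$ at site $z$. The proof of Theorem 1 still gives (3.1) and (3.3), with the parameters of the site concerned. By (3.1),

$$
\mathbb P(Y_u=Y_v\in A)=\mathbb P(Y_u=Y_v)P_u(A)=\mathbb P(Y_u=Y_v)P_v(A).
$$

Hence $X_u$ and $X_v$ share no atom if $P_u\neq P_v$.

Next take observations $1,2$ at $u$ and $3,4$ at $v$, and put $x=p(13|24)$ and $y=p(13|2|4)$. Applying (3.3) at $u$ and then at $v$ gives $p(1234)=2x/\theta_u+4y/(\theta_u\theta_v)$. The same holds with $u$ and $v$ exchanged. If $\theta_u\ne\theta_v$, it follows that $x=0$, so the two measures share at most one atom.

## 4 Illustration: Fleming–Viot DDPs on networks

Let $D_t$ be the death process that starts from infinity and moves from $k$ to $k-1$ at rate $\lambda_k=k(\theta+k-1)/2$. Put $d_k(t)=\mathbb P(D_t=k)$. Ethier and Griffiths (1993) showed that the Fleming–Viot transition function is

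$$
P_t(x,\cdot)=\sum_{k\ge0}d_k(t)\int\Pi_{\alpha+\sum_{i\le k}\delta_{y_i}}(\cdot)\;x(\mathrm dy_1)\cdots x(\mathrm dy_k).\tag{4.1}
$$

The FV-DDP is the Markov process with this transition function and initial law $\Pi_\alpha$. In our notation, its two-point law at lag $t$ is $\sum_kd_k(t)Q_k$.

Now let the covariate range over a metric graph $\Gamma$ with finitely many edges of finite length, such as a road network. Gaussian fields on these spaces are studied, for instance, by Bolin, Simas and Wallin (2023). On a tree one can run (4.1) outwards from a root, but this gives no way of closing a cycle. Chromatic laws provide one.

After subdividing edges, we may assume that $\Gamma$ has no loops or multiple edges. A finite set $V\subset\Gamma$ containing all the vertices cuts $\Gamma$ into segments $e\in\mathcal E$, of lengths $t_e$. For $\mathbf k\in\mathbb Z_+^{\mathcal E}$, let $H(\mathbf k)$ have $k_e$ belts on the two endpoints of $e$. Define the measures

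$$
R_H=\frac{Z_H}{\prod_{z\in V}\theta_{(b_z)}}\,Q_H,\qquad M_V=\sum_{\mathbf k}\Big(\prod_{e\in\mathcal E}d_{k_e}(t_e)\,\theta_{(k_e)}\Big)R_{H(\mathbf k)}.\tag{4.2}
$$

**Theorem 2.** *(a) The measures $M_V$ have a common total mass $c_\Gamma\in(0,\infty)$. The laws $M_V/c_\Gamma$ are consistent and define a conjugate DDP $\{X_z,z\in\Gamma\}$.*

*(b) If $\Gamma$ is a tree, then $c_\Gamma=1$, and this DDP is the tree-indexed Markov process with marginals $\Pi_\alpha$ and transition function (4.1). On an interval it is the FV-DDP.*

*(c) There is a constant $C=C(\Gamma,\theta)$ such that, on any segment of length $h$ contained in an edge, every finite-dimensional law is within total variation distance $Ch$ of the corresponding FV-DDP law.*

*(d) For every bounded measurable $f$, the process $z\mapsto\int f\,\mathrm dX_z$ has a continuous version.*

The model thus looks locally like the FV-DDP along each edge, while its marginals are exactly $\Pi_\alpha$ everywhere. Data collected anywhere on the network give a finite mixture of Pólya urns at any other point. Its weights are given by Proposition 1, with $\nu_V$ read from (4.2).

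## 5 Discussion

For a common nonatomic parameter, prediction by finite mixtures of Pólya urns characterises the mixtures of chromatic laws. The FV-DDP is the member of this class whose belts join consecutive times, in independent numbers distributed as $D_t$.

Our formulae are exact, but we make no claim about the cost of evaluating them. They involve chromatic polynomials and, in Theorem 2, infinite series. Efficient sampling on general networks remains to be studied.

Two other questions are left open. The first is the classification for atomic $P_0$, where ties no longer reveal the latent partition. The second is which stationary correlation functions on $\mathbb R^d$ are attained by conjugate DDPs. Proposition 3 gives a necessary condition, and Theorem 1 reduces the question to one about consistent families of random hypergraphs.

## Appendix

### Additional results

Let $G$ be a graph on $J$, and let $p$ be a real function on the partitions of $J$. When $i\ne j$ lie in the same block of $\pi$, put

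$$
\Delta_{ij}p(\pi)=\theta p(\pi)-\sum_{\pi'\in\mathrm{Split}_{ij}(\pi)}p(\pi').
$$

Call $p$ *$G$-balanced* if $\Delta_{ij}p=0$ for every edge $ij$ of $G$. It is then balanced for every graph obtained from $G$ by removing edges. Condition (3.3) says that $p$ is $G_I$-balanced.

Let $k\ne i,j$, and let $p'$ be the marginal of $p$ on $J\setminus\{k\}$. For a partition $\sigma$ of $J\setminus\{k\}$ with $i,j$ in one block,

$$
\Delta_{ij}p'(\sigma)=\sum_{\pi\text{ extending }\sigma}\Delta_{ij}p(\pi).\tag{A.1}
$$

Indeed, the splits of the extensions of $\sigma$ are exactly the extensions of the splits of $\sigma$, and each occurs once.

For stable $\gamma$, we regard $W_{G/\gamma}$ as a function on the partitions of $J$, equal to zero on those that $\gamma$ does not refine.

**Lemma 1.** *(a) We have $a(G)\ge0$, and $W_G$ is $G$-balanced.*

*(b) Every $G$-balanced function satisfies*

$$
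p=\sum_{\gamma\text{ stable for }G}\theta^{-|\gamma|}\,p(\gamma)\,W_{G/\gamma}.\tag{A.2}
$$

*(c) Suppose the neighbours of $j$ form a clique $C$. Then $Z_G=(\theta+|C|)Z_{G-j}$. Moreover, $\mathrm{Ew}_G$ is obtained from $\mathrm{Ew}_{G-j}$ by placing $j$ in a block $B$ with probability $|B\cap C|/(\theta+|C|)$, and in a new block otherwise.*

*(d) The marginal of $\mathrm{Ew}_G$ on any clique is the Ewens distribution. Also, $Z_G\le\theta_{(|J|)}$.*

*Proof.* (a) Fix an edge $ij$. In the sum defining $a(G)$, each connected $F$ not containing $ij$ cancels with $F\cup\{ij\}$. The remaining terms are those in which $ij$ is a bridge. Removing the bridge gives

$$
a(G)=\sum_{B:\ i\in B,\ j\notin B}a(G[B])\,a(G[J\setminus B]).\tag{A.3}
$$

Identities of this kind are well known; see Scott and Sokal (2009). A graph without edges has $a=1$ if it has one vertex, and $a=0$ if it has more. Nonnegativity follows by induction. Applying (A.3) to the block containing $i$ and $j$ gives $\Delta_{ij}W_G=0$.

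(b) Let $\gamma$ be stable and let $ij$ be an edge. Then $i$ and $j$ belong to distinct adjacent vertices of $G/\gamma$. If $\gamma$ does not refine $\pi$, it refines no split of $\pi$. If it does, the splits that it refines correspond to the splits in $G/\gamma$. So $W_{G/\gamma}$ is $G$-balanced, by (a).

If $\pi$ is stable and strictly coarser than $\gamma$, one of its blocks induces in $G/\gamma$ a graph with several vertices and no edges. Hence $W_{G/\gamma}(\pi)=\theta^{|\gamma|}\mathbf 1\{\pi=\gamma\}$ for stable $\pi$.

The two sides of (A.2) are thus balanced and agree on stable partitions. At any other partition, a balanced function is determined by its values at partitions with one more block. Downward induction on $|\pi|$ proves (A.2).

(c) For nonempty $B\not\ni j$, counting proper colourings gives

$$
\chi_{G[B\cup\{j\}]}(x)=(x-|B\cap C|)\,\chi_{G[B]}(x).
$$

Since $\chi_{G[B]}(0)=0$, (2.3) yields $a(G[B\cup\{j\}])=|B\cap C|\,a(G[B])$. Adding $j$ to $B$ therefore multiplies the weight (2.2) by $|B\cap C|$, while a new block multiplies it by $\theta$. These factors sum to $\theta+|C|$.

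(d) By (A.1), the marginal on a clique is balanced for the complete graph on that clique. That graph has only one stable partition, so (b) identifies the marginal.

For the bound, apply (b) to $p=W_{G'}$, where $G'$ is the complete graph on $J$. All terms are nonnegative, and the partition into singletons contributes $W_G$. Thus $W_G\le W_{G'}$. ∎

**Lemma 2.** *(a) Under $Q_H$, the dishes together with a sample are distributed as the dishes of $H^+$. Given all these values, the measures are distributed as in Definition 2 for $H^+$. Adding or deleting a one-site belt changes neither $Q_H$ nor $R_H$.*

*(b) Under $Q_H$, we have $X_z\sim\Pi_\alpha$, and given $X_z$ the dishes through $z$ are iid from $X_z$.*

*(c) Under $Q_H$, for $u\ne v$, almost surely $X_u\neq X_v$ and every common atom of $X_u$ and $X_v$ is a dish.*

*Proof.* (a) A new belt $\{z\}$ is adjacent exactly to the clique of belts through $z$. By Lemma 1(c), adding it leaves the law of the other dishes unchanged, and its own dish has conditional law

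$$
\frac{\alpha+\sum_{i:\,z\in T_i}\delta_{\xi_i}}{\theta+b_z}.
$$

This is also the conditional law of an observation at $z$. Conjugacy of the Dirichlet process gives the conditional law of the measures, and we iterate over the sample. Both $Z_H$ and $\theta_{(b_z)}$ are multiplied by $\theta+b_z$, so $R_H$ is unchanged.

(b) By Lemma 1(d), the dishes through $z$ form a Pólya sequence. The measure $X_z$ is drawn from the associated posterior.

(c) Given the dishes, $X_u$ and $X_v$ are independent, and $X_v$ almost surely gives no mass to any fixed countable set containing no dish. Apply this to the set of atoms of $X_u$ that are not dishes, which is almost surely nonempty. ∎

**Lemma 3.** *Let $H$ be reduced and let $w\in V$. The marginal of $R_H$ on $V\setminus\{w\}$ is*

$$
\frac1{\theta_{(b_w)}}\sum_\gamma\Big(\prod_{B\in\gamma}(|B|-1)!\Big)R_{H/\gamma}.
$$

*Here $\gamma$ ranges over the partitions of the belts through $w$ in which any two belts of a block have only $w$ in common. The hypergraph $H/\gamma$ replaces each block by the union of its belts, with $w$ removed, and keeps all other belts.*

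*Proof.* Let $G=G(H)$, and let $G_0$ be the intersection graph of the sets $T_i\setminus\{w\}$. Since $W_G$ is $G_0$-balanced, (A.2) gives

$$
W_G=\sum_{\gamma\text{ stable for }G_0}\Big(\prod_{B\in\gamma}a(G[B])\Big)W_{G_0/\gamma}.
$$

Consider a block $B$ with at least two belts. If one of them avoids $w$, it is isolated in $G[B]$, and $a(G[B])=0$. Otherwise $G[B]$ is complete, and $a(G[B])=(|B|-1)!$.

For the surviving terms, $G_0/\gamma=G(H/\gamma)$. The belts of a block are disjoint outside $w$, so merging them changes neither the number of belts nor the list of dishes at any other site. The formula follows. ∎

### Proof of Proposition 1

By mixing over $\nu_V$ and identifying sites, it suffices to prove the first assertion for $Q_H$.

Let $C$ be the set of belts of $H^+$ through $z$. Let $G_0$ be the graph on the belts of $H^+$ whose edges are the pairs in $C$. The law $\mathrm{Ew}_{G(H^+)}$ is $G_0$-balanced. For stable $\gamma$, the graph $G_0/\gamma$ consists of a clique of size $|C|$ and isolated vertices, so

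$$
Z_{G_0/\gamma}=\theta_{(|C|)}\,\theta^{|\gamma|-|C|}.
$$

Thus (A.2) writes $\mathrm{Ew}_{G(H^+)}$ as a mixture of the laws $\mathrm{Ew}_{G_0/\gamma}$, with weights proportional to $\mathrm{Ew}_{G(H^+)}(\gamma)$. These weights form the conditioned law used in Section 3.2.

Given $\gamma$, the dishes on $C$ form a Pólya sequence. Each block meeting $C$ copies its dish from that sequence, and the other blocks have independent values from $P_0$. By Lemma 2(a), given all dishes, $X_z\sim\Pi_{\alpha+\sum_{i\in C}\delta_{\xi_i}}$. Equivalently, one may first draw $X_z\sim\Pi_\alpha$, independently of $\gamma$, and then draw the dishes on $C$ iid from $X_z$. Restricting to $I$ proves the first assertion.

Given $g$ and the data, the posterior of $X_z$ is therefore $\Pi_{\alpha+\sum_jm_j\delta_{y_j^*}}$, where $m_j$ counts the marked blocks in $B_j$. Since $P_0$ is nonatomic, an unmarked block ties with no other block. For each $g$ counted by $q(\pi,\mathbf m)$, the conditional probability of $\pi$ is thus the Ewens probability

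$$
\frac1{\theta_{(|\mathbf m|)}}\prod_{j:\,m_j>0}\theta\,(m_j-1)!\,.
$$

Given $g$ and $\pi$, the distinct values are iid from $P_0$. Bayes' formula gives (3.5). ∎

### Proof of Theorem 1

Proposition 1 gives (iv) ⇒ (i), and the last assertion of the theorem. We prove (i) ⇒ (ii) ⇒ (iii) ⇒ (iv), and then uniqueness.

**(i) ⇒ (ii).** Let $\mu$ be a measure on $S$ with total mass $m$. Under $\Pi_{\alpha+\mu}$,

$$
\mathbb P(Y'\in A\setminus S)=\frac{\theta P_0(A)}{\theta+m},
$$

$$
\mathbb P(Y'=Y''\notin S)=\frac{\theta}{(\theta+m)_{(2)}},\qquad \mathbb P(Y',Y''\notin S)=\frac{\theta(\theta+1)}{(\theta+m)_{(2)}}.
$$

So (3.1) and (3.2) hold for each component, and hence for any mixture.

**(ii) ⇒ (iii).** The first part is a partially exchangeable counterpart of a result of Hansen and Pitman (2000). For a partition $\pi$ of a sample, let $\mu_\pi$ be the joint law of the block values, restricted to the event that the partition is $\pi$. Call a block $B$ *free* if $\mu_\pi$ is the product of $P_0$, in the coordinate of $B$, and a measure in the other coordinates. This is a linear condition on $\mu_\pi$.

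We show that every block is free, by induction on $|B|$, simultaneously for all samples. If $|B|=1$, apply (3.1) with the other observations as data.

If $|B|\ge2$, choose $k\in B$ and let $\sigma$ be $\pi$ with $k$ deleted. Then

$$
\mu_\sigma=\sum_{\pi'\text{ extending }\sigma}\mu_{\pi'},
$$

where the coordinate of $\{k\}$ is integrated out when $\{k\}$ is a block. In $\sigma$, and in every $\pi'\ne\pi$, the set $B\setminus\{k\}$ is a block, and it is free by induction. By subtraction, $B$ is free in $\pi$. Since all blocks are free, $\mu_\pi=p(\pi)P_0^{\otimes|\pi|}$.

Now let $i,j$ be observations at one site, lying in a block $B$ of $\pi$. We show that $\Delta_{ij}p(\pi)=0$, again by induction on $|B|$. If $B=\{i,j\}$, take the other observations as data and rewrite (3.2) as

$$
\theta\,\mathbb P(Y_i=Y_j\notin S\mid\mathbf Y)=\mathbb P(Y_i\ne Y_j,\ Y_i\notin S,\ Y_j\notin S\mid\mathbf Y).
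$$

Integrating over the event that the data have partition $\pi\setminus\{B\}$ gives the claim.

If $|B|>2$, choose $k\in B\setminus\{i,j\}$ and apply (A.1), with $\sigma$ obtained by deleting $k$ from $\pi$. In every term other than $\Delta_{ij}p(\pi)$, the block of $i$ and $j$ is $B\setminus\{k\}$. Those terms vanish by induction, so $\Delta_{ij}p(\pi)=0$.

**(iii) ⇒ (iv).** Fix a finite $V$, and let $\mathcal K(V)$ be the set of laws of $(X_z)_{z\in V}$ that satisfy (iii). By the implications already proved, it contains every $Q_{\kappa,H}$.

An element of $\mathcal K(V)$ is determined by the law of the partition of $V\times\mathbb N$ induced by infinite samples. That law is invariant under finite permutations within each site, and its finite restrictions satisfy (3.3). Conversely, take any law with these two properties and give the blocks iid values from $P_0$. De Finetti's theorem for partially exchangeable arrays then yields an element of $\mathcal K(V)$.

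Consistency, invariance and (3.3) are closed linear conditions on countably many probabilities. So $\mathcal K(V)$ is convex, compact and metrisable under pointwise convergence of partition probabilities.

*Step 1: finite mixtures of the $Q_H$ are dense.* Take $P\in\mathcal K(V)$ and a sample $(Y_z^i)$ indexed by $I=V\times\{1,\dots,N\}$. A block of a stable partition $\gamma$ has at most one observation at each site, so it defines a belt. The resulting hypergraph $H_\gamma$ satisfies $G(H_\gamma)=G_I/\gamma$. By (A.2),

$$
p=\sum_\gamma c_N(\gamma)\,\mathrm{Ew}_{G(H_\gamma)},\qquad c_N(\gamma)=\theta^{-|\gamma|}\,p(\gamma)\,Z_{H_\gamma}.\tag{A.4}
$$

The coefficients are nonnegative and sum to one.

Given the sample, draw $X^N_z\sim\Pi_{\alpha+\sum_{i\le N}\delta_{Y_z^i}}$ independently for $z\in V$. By (A.4), the law of $X^N$ is $\sum_\gamma c_N(\gamma)Q_{H_\gamma}$.

A sample of size $k$ per site from $X^N$ is obtained by continuing the Pólya urn at each site. With probability

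$$
\left(\frac{N(N-1)\cdots(N-k+1)}{(\theta+N)_{(k)}}\right)^{|V|},
$$

the draws copy original observations with distinct indices. These indices are chosen independently of the values. By partial exchangeability, on this event the new sample has the law of a sample from $P$. The probability tends to one, so the law of $X^N$ converges to $P$.

*Step 2: every extreme point is some $Q_{\kappa,H}$.* Milman's theorem states that, if a compact convex set is the closed convex hull of a subset, its extreme points lie in the closure of that subset (Phelps, 2001). An extreme point $P$ of $\mathcal K(V)$ is therefore a limit of laws $Q_{H_n}$, with $H_n$ reduced.

We use induction on $|V|$. If the number of belts is bounded along a subsequence, then $H_n$ is constant along a further subsequence, and $P=Q_H$ for some $H$. This always happens when $|V|=1$.

Otherwise, along a subsequence, two fixed sites $u\ne v$ lie on $r_n\to\infty$ common belts. By Lemma 2(b), both $X_u(A)$ and $X_v(A)$ are within $L^2$ distance $1/(2\sqrt{r_n})$ of the proportion of those belts whose dish is in $A$. Hence, under $Q_{H_n}$,

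$$
\mathbb E\big(X_u(A)-X_v(A)\big)^2\le 1/r_n .
$$

The left side is a linear function of the partition probabilities of samples of size two, so it vanishes under $P$. Taking $A$ in a countable generating algebra, we get $X_u=X_v$ almost surely under $P$.

Copying $X_u$ to site $v$ defines an injective affine map from $\mathcal K(V\setminus\{v\})$ into $\mathcal K(V)$. The law $P$ is the image of its own marginal, so that marginal is extreme. By induction it is some $Q_{\kappa,H}$. Adding $v$ to the class of $u$ gives the required form for $P$.

*Step 3: representation.* By Choquet's theorem, every point of a compact metrisable convex set is the barycentre of a probability measure on its extreme points (Phelps, 2001). By Step 2 these form a countable set, and (3.4) follows.

**Uniqueness.** By Lemma 2(c), under $Q_{\kappa,H}$ the partition of $V$ defined by the equalities $X_u=X_v$ is almost surely $\kappa$. We may therefore condition on $\kappa$ and identify sites. It remains to show that $P=\sum_H\nu(H)Q_H$ determines $\nu$.

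Let $\nu_N^P(H)$ be the sum of the coefficients $c_N(\gamma)$ in (A.4) over those $\gamma$ for which $H_\gamma$ becomes $H$ when its one-site belts are deleted. Then $\nu_N^P$ is a probability distribution, and it depends linearly on $P$.

First take $P=Q_H$, where $H$ is reduced and has $b$ belts, and let $N\ge b$. Consider the event that:

- the dishes are all different;
- at each site, every dish through that site is observed exactly once;
- all remaining observations are new and different.

Its probability is

$$
\frac{\theta^b}{Z_H}\prod_{z\in V}\frac{N!}{(N-b_z)!}\,\frac{\theta^{N-b_z}}{(\theta+b_z)_{(N)}}.
$$

On this event the sample partition $\gamma$ is stable, and $H_\gamma$ is $H$ with $N-b_z$ one-site belts added at each $z$. By Lemma 1(c),

$$
\theta^{-|\gamma|}Z_{H_\gamma}=\frac{Z_H}{\theta^b}\prod_{z\in V}\frac{(\theta+b_z)_{(N-b_z)}}{\theta^{N-b_z}}.
$$

Multiplying the last two expressions gives

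$$
\nu_N^{Q_H}(H)\ge\prod_{z\in V}\frac{N!}{(N-b_z)!\,(\theta+N)_{(b_z)}}\longrightarrow1 .
$$

Thus $\nu_N^{Q_H}$ converges to the point mass at $H$. For a general mixture $P$, dominated convergence gives $\nu(H)=\lim_N\nu_N^P(H)$, which depends only on $P$. ∎

### Proof of Propositions 2 and 3

Proposition 2 is (A.2) for the graph $G_I$. Proposition 3(a) follows from (3.4) and Lemma 2(c).

For (b), apply Proposition 1 with target site $v$, one observation $Y_u$ at $u$, and another observation $Y_w$ at $w$. Let $q_u$ and $q_w$ be the probabilities that they lie in marked blocks. Then

$$
\mathbb E[X_u(A)\mid X_v]=q_uX_v(A)+(1-q_u)P_0(A).
$$

Hence $\rho(u,v)=q_u$, and similarly $\rho(v,w)=q_w$.

Given $g$, each observation has law $P_0$. The conditional covariance of $\mathbf 1_A(Y_u)$ and $\mathbf 1_A(Y_w)$ is always nonnegative. When both observations are marked, it is at least $\mathrm{Var}\,X_v(A)$. The unconditional covariance equals $\mathrm{Cov}(X_u(A),X_w(A))$, so

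$$
\rho(u,w)\ge\mathbb P(\text{both are marked})\ge q_u+q_w-1 .
$$

For (c), part (b) gives $1-r(h)\le n\,(1-r(h/n))\to0$. So all correlations equal one. Since the marginals agree, $X_u(A)=X_v(A)$ almost surely for every $A$. ∎

### Proof of Theorem 2

**Trees.** Root the tree on $V$ and add the belts one at a time, working outwards edge by edge. When a belt from a parent $u$ to its child is added, the earlier belts that it meets are exactly those through $u$. By Lemma 1(c), its dish is drawn from the Pólya urn at $u$, and

$$
Z_{H(\mathbf k)}=\frac{\prod_z\theta_{(b_z)}}{\prod_e\theta_{(k_e)}}.
$$

Hence $M_V=\sum_{\mathbf k}\big(\prod_ed_{k_e}(t_e)\big)Q_{H(\mathbf k)}$, which has mass one.

By conjugacy of the Dirichlet process, we may first draw $X_u$ given the dishes on the edge to its parent, and then draw the dishes on the edges to its children iid from $X_u$. At the root, $X_u\sim\Pi_\alpha$. Averaging over the independent $k_e$ gives (4.1) along each edge. This proves (b).

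**Finite mass.** We use the bounds

$$
Z_{H(\mathbf k)}\le\theta_{(|\mathbf k|)},\qquad \prod_z\theta_{(b_z)}\ge\prod_e\theta_{(k_e)}^2,\qquad \min(\theta,1)^k\le\frac{\theta_{(k)}}{k!}\le\max(\theta,1)^k .
$$

Together with the multinomial theorem, they bound the mass of the $\mathbf k$th term of $M_V$ by $\prod_ed_{k_e}(t_e)L^{k_e}$, where $L=|\mathcal E|\max(\theta,1/\theta)$.

The time that $D$ spends in $\{k,k+1,\dots\}$ is a sum of independent exponential variables with rates $\lambda_j$, $j\ge k$. For $k\ge1$, Chernoff's bound gives

$$
\mathbb P(D_t\ge k)\le e^{-\lambda_kt/2}\prod_{j\ge k}\Big(1-\frac{\lambda_k}{2\lambda_j}\Big)^{-1}\le\exp\big(-\lambda_kt/2+O(k)\big).
$$

So $D_t$ has all exponential moments, and $M_V$ is finite. The term $\mathbf k=\mathbf 0$ has positive mass.

**Consistency.** Insert a point $w$ into a segment with endpoints $u,v$, dividing it into lengths $s$ and $t$. Suppose the two parts carry $k$ and $l$ belts. The partitions in Lemma 3 are the partial matchings between these two groups. There are $\binom kr\binom lr r!$ matchings with $r$ pairs. Each pair becomes a belt $\{u,v\}$, and the unmatched belts become one-site belts, which can be deleted.

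The marginal of $M_{V\cup\{w\}}$ on $V$ is therefore given by (4.2), with the factor $d_r(s+t)\theta_{(r)}$ for this segment replaced by

$$
F_r(s,t)=\sum_{k,l\ge r}d_k(s)\,d_l(t)\,\frac{\theta_{(k)}\theta_{(l)}}{\theta_{(k+l)}}\binom kr\binom lr r!\,.
$$

This quantity does not depend on the rest of the graph, so we can identify it when $\Gamma$ is a single segment. There the tree case and the Chapman–Kolmogorov equation for (4.1) give

$$
\sum_r\frac{F_r(s,t)}{\theta_{(r)}}\,Q_r=\sum_rd_r(s+t)\,Q_r .
$$

Uniqueness in Theorem 1 yields $F_r(s,t)=d_r(s+t)\theta_{(r)}$. Hence the measures $M_V$ are consistent and have the same mass. Kolmogorov's extension theorem gives the family, and Proposition 1 shows that it is conjugate. This proves (a).

**Local comparison.** Let $[u,v]$ be a segment of length $h$ in an edge $e_0$ of $\Gamma$. Take $V$ containing $u$ and $v$, and put $U=V\cap[u,v]$. Integrate out the sites of $V\setminus U$ one at a time by Lemma 3, deleting one-site belts at each stage.

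The belts inside $[u,v]$ take no part in these operations and do not affect the coefficients. The other belts can meet $U$ only at $u$ and $v$, so those that survive become copies of $\{u,v\}$. The marginal of $M_V$ on $U$ is thus

$$
\sum_{r\ge0}\beta_r\sum_{\mathbf k}\Big(\prod_{e\subset[u,v]}d_{k_e}(t_e)\,\theta_{(k_e)}\Big)R_{H(\mathbf k)+r\{u,v\}},\tag{A.5}
$$

where the $\beta_r\ge0$ do not depend on the points of $U$ between $u$ and $v$. By the tree case, the term $r=0$ is $\beta_0$ times the FV-DDP law. The total variation distance in (c) is therefore at most $(c_\Gamma-\beta_0)/c_\Gamma$.

For $U=\{u,v\}$, (A.5) becomes

$$
\sum_{k,r\ge0}d_k(h)\,\frac{\beta_r}{(\theta+k)_{(r)}}\,Q_{k+r}.\tag{A.6}
$$

The same elimination shows that $\sum_r\beta_r/\theta_{(r)}$ is the total mass associated with the graph $\Gamma\setminus(u,v)$. By Lemma 3, removing a leaf and its edge multiplies the mass by $\sum_kd_k(t)=1$. So this sum equals the mass $c'$ associated with $\Gamma$ after the whole edge $e_0$ is deleted. In particular, it does not depend on $u$ or $v$.

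Put $\phi_1(k)=1/(\theta+k)$ and $\phi_2(k)=1/(\theta+k)_{(2)}$. The generator $\mathcal A$ of $D$ satisfies

$$
\mathcal A\phi_1(k)=\frac{k}{2(\theta+k)}\le\frac12,\qquad \mathcal A\phi_2(k)=k\,\phi_2(k)\le\phi_1(k).
$$

Applying Dynkin's formula from a finite state, and letting that state tend to infinity, gives

$$
\mathbb E\phi_1(D_h)\le h/2,\qquad \mathbb E\phi_2(D_h)\le h^2/4 .
$$

For $r\ge1$ we have $(\theta+k)_{(r)}\ge\theta_{(r)}(\theta+k)/\theta$. Taking total masses in (A.6),

$$
c_\Gamma-\beta_0\le c'\,\theta\,\mathbb E\phi_1(D_h)\le c'\theta h/2 .
$$

There are finitely many edges, so (c) follows.

**Continuity.** Let $|f|\le1$ and write $X_z(f)=\int f\,\mathrm dX_z$. Under $Q_r$ with $r\ge1$, Lemma 2(b) shows that $X_u(f)$ and $X_v(f)$ are both within $L^4$ distance $O(r^{-1/2})$ of the average of $f$ over the dishes. So, for all $r\ge0$, the fourth moment of their difference is at most $C_\theta\phi_2(r)$. Since $\phi_2$ is decreasing, (A.6) gives

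$$
\mathbb E|X_u(f)-X_v(f)|^4\le\frac{C_\theta c'}{c_\Gamma}\,\mathbb E\phi_2(D_h)\le\frac{C_\theta c'}{4c_\Gamma}\,h^2 .
$$

Kolmogorov's criterion gives a continuous version on each closed edge. These versions agree almost surely at the finitely many vertices, which proves (d). ∎
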